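\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\Le}{\mathscr{L}}
\newcommand{\Co}{\mathscr{C}}
\newcommand{\LV}{\mathscr{L}^{2}_{\mathscr{V}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\title{A sharp energy threshold for the existence of minimizers in a model of joint image reconstruction and motion estimation}
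\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the time-discretized model of Chen, Gris and \"Oktem for spatiotemporal imaging, an unknown template, penalized by its total variation, is transported by an unknown velocity field. Wei and Chen stated that this model has a minimizer in dimension $N\ge2$ when the velocities lie in an admissible space of $\Co^1$ fields and the forward operators are bounded on $\Le^p$ with $p<N/(N-1)$. We allow any separable reflexive space of $BV$ fields, tangent to the boundary, whose divergences satisfy a uniform Osgood condition. For $1<p<\infty$ we identify an energy level, defined by an isoperimetric inequality for transported sets, such that a minimizer with bounded template exists whenever the infimum lies below this level. If the level is finite, there are operators and data for which the infimum equals it and is not attained. For a class of isotropic norms, with or without the Osgood condition, we compute the threshold explicitly. In particular, for velocities in $H^s$ with $s\ge1$, a minimizer exists for all operators bounded on $\Le^p$ and all data if and only if either $p<N/(N-1)$ and $s\ge N/2+1$, or $p=N/(N-1)$ and $s>N/2+1$.
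\end{abstract}

\noindent\textbf{Keywords.} Spatiotemporal imaging, joint image reconstruction and motion estimation, optimal control, transport equation, total variation, energy threshold

\section{Introduction}

In tomography of the heart or the lungs, the object moves while it is scanned, and the data collected at one instant are too few to determine an image. Joint image reconstruction and motion estimation combines the data of all instants by recovering an image together with its motion \cite{BDS,CGO}. In the model of \cite{CGO}, every frame is a deformation of one template. The template is penalized by its total variation, and the velocity field by the norm of a space $\V$. A basic question is which spaces $\V$ and which forward operators lead to a problem that has a solution.

Most existence results for such control problems concern a given template. The authors of \cite{CL} treated smooth divergence-free velocities. Indirect observations with diffeomorphic flows were considered in \cite{CO,LNOS}, and a source term penalized by total variation was added in \cite{NT}. The authors of \cite{JU} obtained optimal controls among bounded $BV$ fields with spatially bounded divergence. More recently, exponentially integrable divergence was allowed in \cite{HC}, with an application to registration by stationary velocities. For unknown images, the model in \cite{BDS} penalizes the total variation of every frame and imposes a priori bounds on the velocity, while \cite{BMS} uses hyperelastic deformations of a density. The underlying theory of the transport equation is due to DiPerna and Lions \cite{DL} and Ambrosio \cite{Am}. It was extended to exponentially and subexponentially integrable divergence in \cite{De,CJMO}.

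The work closest to ours is that of Wei and Chen \cite{WC}. Their main theorem states that the time-discretized model of \cite{CGO} has a minimizer with template in $BV\cap\Le^\infty$ under three hypotheses: $\V$ is an admissible Hilbert space, the forward operators are bounded on $\Le^p$ with $p<p_*\triangleq N/(N-1)$, and one of them does not annihilate the constants. Their proof obtains boundedness from an inequality $\|h\|_{\Le^\infty}\le C|Dh|(\Omega)$ for functions of mean zero. This fails for $N\ge2$, since $|x-x_0|^{-1/2}$ has bounded variation, so we do not rely on their result. For static problems, the boundedness of minimizers was proved for $p\le p_*$ in \cite{BIM}, and we adapt that argument.

An unknown template brings a loss of compactness that is absent in registration. A bright spot on a tiny set has almost no total variation, and the flow may inflate it until it explains the data. We determine the energy at which this becomes possible.

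\textbf{Contributions.} Let $\V$ be a separable reflexive space of $BV$ fields with integrable divergence, as in Section~\ref{sec:V}.
\begin{enumerate}[(1)]
\item Under the Osgood condition \eqref{eq:O} on the divergence and for $1<p<\infty$, we define a level $E_p\in[0,\infty]$. A minimizer with bounded template exists if the infimum is below $E_p$ (Theorem~\ref{th:exist}). If $E_p<\infty$, there are operators and data whose infimum is $E_p$ and is not attained (Theorem~\ref{th:nonexist}).
\item We bound $E_p$ from below in terms of the divergence alone (Theorem~\ref{th:general}). For $p<p_*$, a minimizer always exists if the mean of $|\dv\bz|$ over sets of measure $m$ is $o(\log(1/m))$, uniformly on the unit ball of $\V$. For bounded divergence, $p=p_*$ is allowed too. No condition on the constants is needed. This contains the theorem stated in \cite{WC} and relaxes each of its three hypotheses.
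\item For the isotropic norms of Definition~\ref{def:iso}, we compute the threshold with its exact constant (Theorem~\ref{th:iso}). This classifies the Sobolev norms of order at least one, with or without a divergence penalty (Corollary~\ref{cor:sob}). Below the critical order, and for positive observation times, existence fails for \emph{all} finite-rank operators, unless a constant image already fits the data optimally (Proposition~\ref{pr:finite}).
\end{enumerate}
When $\V$ is not admissible, the motion is described by the transport equation only, and we do not claim that it is diffeomorphic.

\textbf{Outline.} Section~\ref{sec2} collects the tools and formulates the problem. Section~\ref{sec3} shows that the constraint is closed under weak convergence of the velocities. The energy threshold is established in Section~\ref{sec4} and evaluated in Section~\ref{sec5}.

\section{Mathematical preliminaries}\label{sec2}

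Throughout, $\Omega\subset\R^N$ is a bounded connected open set with Lipschitz boundary, $N\ge2$, and $1\le p<\infty$. Sets are measurable and are identified up to null sets. We use the convention $1/0=\infty$.

\subsection{Space of $BV$ functions}

We write $P(A)\triangleq|D\one_A|(\Omega)$ for the perimeter of $A$ in $\Omega$. A number $c$ is a median of $u$ if both $\{u>c\}$ and $\{u<c\}$ have measure at most $|\Omega|/2$.

\begin{theorem}[\cite{AFP}]\label{th:BV}
The embedding $BV(\Omega)\subset\Le^1(\Omega)$ is compact, and the total variation is lower semicontinuous in $\Le^1(\Omega)$. For $u\in BV(\Omega)$, the coarea formula $|Du|(\Omega)=\int_\R P(\{u>\tau\})\,d\tau$ holds. If $u$ has median zero, then $\|u\|_{\Le^{p_*}}\le C_\Omega|Du|(\Omega)$. In particular,
\begin{equation}\label{eq:relisop}
|A|^{1/p_*}\le C_\Omega P(A)\qquad\text{for } |A|\le|\Omega|/2 .
\end{equation}
\end{theorem}

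\subsection{Space of velocity fields}\label{sec:V}

We always assume that $\V$ is a separable reflexive Banach space, continuously embedded in $BV(\R^N;\R^N)$, and that every $\bz\in\V$ vanishes outside $\Omega$ and satisfies $\dv\bz\in\Le^1(\R^N)$. The last condition includes tangency to $\partial\Omega$. The fields may be unbounded and may slide along interfaces. Admissible Hilbert spaces, that is, those continuously embedded in $\Co^1_0(\Omega;\R^N)$, are a special case. We put
\[
\LV\triangleq\Le^2([0,1];\V),\qquad \ell(\bv)\triangleq\int_0^1\|\bv(t)\|_\V\,dt ,
\]
and call $\ell(\bv)$ the length of $\bv$. The concentration of the divergence is measured by
\[
\Phi(m)\triangleq\sup\Big\{\int_F|\dv\bz|\,dx:\ \|\bz\|_\V\le1,\ |F|\le m\Big\},\qquad
\kappa(u)\triangleq e^{u}\Phi(e^{-u}).
\]
We say that $\V$ satisfies the \emph{Osgood condition} if
\begin{equation}\label{eq:O}
\int_0^1\frac{dm}{\Phi(m)}=\int_0^\infty\frac{du}{\kappa(u)}=\infty. \tag{O}
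\end{equation}

\begin{lemma}\label{lem:Phi}
The functions $\Phi$ and $\kappa$ are nondecreasing, $\Phi$ is bounded, and
\begin{equation}\label{eq:bath}
\int_\Omega q\,|\dv\bz|\,dx\le\|\bz\|_\V\,\Phi\Big(\int_\Omega q\,dx\Big)\qquad\text{for } 0\le q\le1,\ \bz\in\V .
\end{equation}
Assume \eqref{eq:O}. Then $\Phi$ is continuous on $[0,\infty)$. Moreover, let $m\ge0$ be bounded and measurable, let $m_0\ge0$, and let $a\ge0$ satisfy $\int_0^1a\le L$. If $m(t)\le m_0+\int_0^ta\,\Phi(m)\,ds$ for all $t\in[0,1]$, then
\begin{equation}\label{eq:bihari}
\int_{m_0}^{m(t)}\frac{dr}{\Phi(r)}\le L\qquad\text{whenever } m(t)>m_0 .
\end{equation}
In particular, $m(t)\le\omega_L(m_0)$ for a nondecreasing function $\omega_L$ that depends only on $\Phi$ and $L$ and satisfies $\omega_L(0)=\omega_L(0+)=0$.
\end{lemma}
\begin{proof}
Let $d^*$ be the decreasing rearrangement of $|\dv\bz|$. The supremum of $\int_F|\dv\bz|$ over $|F|\le m$ is the concave function $\int_0^md^*$, which also bounds $\int q|\dv\bz|$ when $\int q=m$. This gives \eqref{eq:bath} and shows that $\Phi(m)/m$ is nonincreasing. Since $\Phi$ is nondecreasing, it is continuous on $(0,\infty)$. It is bounded because $\dv:\V\to\Le^1$ is bounded, and \eqref{eq:O} forces $\Phi(0+)=0$.

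The remaining claims are trivial if $\Phi\equiv0$. Otherwise $\Phi>0$ on $(0,\infty)$. The function $M(t)=m_0+\varepsilon+\int_0^ta\,\Phi(m)$ satisfies $m\le M$ and $M'\le a\,\Phi(M)$. Dividing by $\Phi(M)$, integrating and letting $\varepsilon\to0$ gives \eqref{eq:bihari}. We take for $\omega_L(m_0)$ the largest $r\ge m_0$ with $\int_{m_0}^r1/\Phi\le L$.
\end{proof}

The following chain rule is the only deep result that we use.

\begin{theorem}[Renormalization \cite{Am}]\label{th:Am}
Let $\boldsymbol b\in\Le^1_{loc}(\R;BV_{loc}(\R^N;\R^N))$ with $\dv\boldsymbol b\in\Le^1_{loc}(\R\times\R^N)$. Let $f$ be bounded and satisfy $\partial_tf+\boldsymbol b\cdot\nabla f=c$ in distributions, where $c\in\Le^1_{loc}(\R\times\R^N)$. Then $\partial_t\beta(f)+\boldsymbol b\cdot\nabla\beta(f)=\beta'(f)c$ for every $\beta\in\Co^1(\R)$. Here $\boldsymbol b\cdot\nabla f$ stands for $\dv(f\boldsymbol b)-f\dv\boldsymbol b$.
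\end{theorem}

\subsection{Problem setting}

\begin{definition}[Weak solution]\label{def:weak}
Let $\bv\in\LV$, $f_0\in\Le^\infty(\Omega)$ and $c\in\Le^1([0,1]\times\Omega)$. A weakly$^\star$ continuous map $t\mapsto f_t\in\Le^\infty(\Omega)$ solves $\partial_tf+\bv\cdot\nabla f=c$ with initial value $f_0$ if
\begin{equation}\label{eq:weak}
\int_\Omega(f_t-f_0)\varphi\,dx=\int_0^t\!\!\int_\Omega\big[f\,(\bv\cdot\nabla\varphi+\varphi\dv\bv)+c\,\varphi\big]dx\,ds
\end{equation}
for all $t\in[0,1]$ and $\varphi\in\Co_c^\infty(\R^N)$. Unless a source is mentioned, $c=0$.
\end{definition}

Fix $\mu_1,\mu_2>0$ and times $0\le t_1<\dots<t_T=1$. The normalization $t_T=1$ amounts to a rescaling of time and of $\mu_2$. The data space $\Y$ is an infinite-dimensional separable Hilbert space, such as the space $\Le^2(\widetilde\Omega)$ in \cite{WC}. Given bounded linear operators $\T_i:\Le^p(\Omega)\to\Y$ and data $g_i\in\Y$, we consider
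\begin{equation}\label{eq:P}
\begin{aligned}
&\min_{\substack{f_0\in BV(\Omega)\cap\Le^\infty(\Omega)\\ \bv\in\LV}}\
\J\triangleq\frac1T\sum_{i=1}^T\|\T_if_{t_i}-g_i\|_\Y^2+\E(\bv)+\mu_1|Df_0|(\Omega)\\
&\quad\text{s.t. } f \text{ solves } \partial_tf+\bv\cdot\nabla f=0 \text{ with initial value } f_0,
\end{aligned}
\end{equation}
where
\[
\E(\bv)\triangleq\frac{\mu_2}{T}\sum_{i=1}^T\int_0^{t_i}\|\bv\|_\V^2\,dt=\mu_2\int_0^1\varrho(t)\|\bv(t)\|_\V^2\,dt,\qquad
\varrho(t)\triangleq\frac{\#\{i:t_i>t\}}{T}.
\]
If the solution $f$ is not unique, the minimum is taken over $f$ as well. We call \eqref{eq:P} \emph{always solvable on $\Le^p$} if it has a minimizer for every choice of the $\T_i$ and $g_i$.

For admissible $\V$, let $\phi_t^{\bv}$ be the flow of $\bv$. Liouville's formula shows that $f_0\circ(\phi^{\bv}_t)^{-1}$ satisfies \eqref{eq:weak}, and it is the only solution by Theorem~\ref{th:wp} below. Thus \eqref{eq:P} is then the problem studied in \cite{WC}.

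Note that $1/T\le\varrho\le1$ on $[0,1)$. Put $\sigma\triangleq\int_0^1dt/\varrho(t)$. Energy and length are related as follows.

\begin{lemma}\label{lem:time}
Every $\bv\in\LV$ satisfies $\E(\bv)\ge\mu_2\ell(\bv)^2/\sigma$. If $f$ is a solution with velocity $\bv$ and $\varepsilon>0$, then there is a solution with the same values at $t=0$ and $t=1$ whose velocity $\tilde\bv$ satisfies $\E(\tilde\bv)\le\mu_2(\ell(\bv)+\varepsilon)^2/\sigma$.
\end{lemma}
\begin{proof}
The first claim is the Cauchy--Schwarz inequality. For the second, let $\Gamma=\ell(\bv)+\varepsilon$ and define $s(t)$ by
\[
\int_0^{s(t)}(\|\bv\|_\V+\varepsilon)\,d\tau=\frac\Gamma\sigma\int_0^t\frac{d\tau}{\varrho}.
\]
Then $s$ is an increasing Lipschitz bijection of $[0,1]$ with absolutely continuous inverse. By a change of variables in \eqref{eq:weak}, $f_{s(t)}$ is a solution with velocity $\tilde\bv(t)=s'(t)\bv(s(t))$. Finally, $\|\tilde\bv(t)\|_\V\le\Gamma/(\sigma\varrho(t))$ for almost every $t$.
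\end{proof}

\section{Closure of the PDE constraint}\label{sec3}

\subsection{Existence and uniqueness of the solution}

This subsection follows the arguments of \cite{DL,De,CJMO}. We include them because we need the volume estimate \eqref{eq:vol} with its exact constant.

\begin{lemma}\label{lem:ren}
If $f$ is a solution with source $c$ and $\beta\in\Co^1(\R)$, then $\beta(f)$ is a solution with source $\beta'(f)c$ and initial value $\beta(f_0)$. In particular, for all $t\in[0,1]$,
\begin{equation}\label{eq:square}
\int_\Omega f_t^2\,dx=\int_\Omega f_0^2\,dx+\int_0^t\!\!\int_\Omega(f^2\dv\bv+2cf)\,dx\,ds .
\end{equation}
\end{lemma}
\begin{proof}
Fix $t$. Extend $f|_{[0,t]}$ by $f_0$ to negative times, by $f_t$ to later times, and by zero outside $\Omega$. Set $\bv$ and $c$ equal to zero outside $(0,t)\times\Omega$. By \eqref{eq:weak}, the equation holds in distributions on $\R\times\R^N$. Apply Theorem~\ref{th:Am} and test with $\chi(s)\varphi(x)$, where $\chi\in\Co_c^\infty(\R)$ equals one on $[0,t]$. The result is \eqref{eq:weak} for $\beta(f)$ at time $t$. Since $\beta(f)$ is bounded, this identity also gives its weak$^\star$ continuity.
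\end{proof}

\begin{theorem}[Solution operator]\label{th:wp}
Assume \eqref{eq:O}, and let $\bv\in\LV$ with $\ell(\bv)\le L$. Every $f_0\in\Le^\infty(\Omega)$ is the initial value of exactly one solution $f_t=S_t^{\bv}f_0$, and $\|f_t\|_{\Le^\infty}\le\|f_0\|_{\Le^\infty}$. The map $S_t^{\bv}$ extends to a linear operator on the measurable real functions, with the following properties.
\begin{enumerate}[(i)]
\item $S_t^{\bv}1=1$. For $A\subset\Omega$ there is a set $A_t^{\bv}$ with $S_t^{\bv}\one_A=\one_{A_t^{\bv}}$, and
\begin{equation}\label{eq:vol}
\int_{|A|}^{|A_t^{\bv}|}\frac{dm}{\Phi(m)}\le L\qquad\text{whenever }|A_t^{\bv}|>|A| .
\end{equation}
\item $\{S_t^{\bv}f_0>\tau\}=\{f_0>\tau\}_t^{\bv}$ for $\tau\in\R$, and
\begin{equation}\label{eq:dist}
|\{|S_t^{\bv}f_0|>\tau\}|\le\omega_L\big(|\{|f_0|>\tau\}|\big)\qquad\text{for }\tau\ge0 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
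Extend $f_0$ by zero, mollify $\bv$ in space, and solve on $\R^N$ by characteristics. These solutions are bounded by $\|f_0\|_{\Le^\infty}$, and their integrals against a test function are equicontinuous in $t$. Hence a subsequence converges weakly$^\star$ for every $t$. The mollified fields and their divergences converge in $\Le^1$, so the limit satisfies \eqref{eq:weak} with $\R^N$ in place of $\Omega$. Test functions supported outside $\overline\Omega$ show that it vanishes there. This proves existence.

If a solution satisfies $|f|\le1$, then \eqref{eq:square} and Lemma~\ref{lem:Phi} give
\begin{equation}\label{eq:L2}
\|f_t\|_{\Le^2}^2\le\omega_L\big(\|f_0\|_{\Le^2}^2\big).
\end{equation}
Uniqueness follows by linearity. Constants are solutions, because $\int_{\R^N}\dv(\varphi\bv)\,dx=0$.

Write $S=S_t^{\bv}$. Let $U\subset\R$ be open, and choose $\beta_j\in\Co^1(\R)$ with $0\le\beta_j\uparrow\one_U$. Lemma~\ref{lem:ren} gives $S\beta_j(f_0)=\beta_j(Sf_0)$. Applying \eqref{eq:L2} to the initial value $\one_U(f_0)-\beta_j(f_0)$, we obtain
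\[
S\one_U(f_0)=\one_U(Sf_0).
\]
Thus $S$ maps indicators to indicators. For them, \eqref{eq:square}, \eqref{eq:bath} and \eqref{eq:bihari} give \eqref{eq:vol}. Now (ii) follows for bounded $f_0$.

By \eqref{eq:dist}, the linear map $S$ is continuous for convergence in measure. It therefore extends by continuity to all measurable real functions. By (ii) it commutes on $\Le^\infty(\Omega)$ with the truncations $\theta_j(r)=\max\{-j,\min\{r,j\}\}$, and so does the extension. Taking $j>|\tau|$ gives (ii) in general.
\end{proof}

\subsection{Convergence of the constraint}

The divergences of a weakly convergent sequence in $\LV$ may oscillate in both time and space, so we cannot pass to the limit directly in the term $f\dv\bv$. We compare weak limits of squares, as in \cite{DL}, and control the defect by \eqref{eq:O}. The term $f\bv$ is treated by the usual compactness argument for products \cite[Chapter~5]{Li}.

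\begin{theorem}[Stability]\label{th:stab}
Assume \eqref{eq:O}. If $\bv_n\rightharpoonup\bv$ in $\LV$ and $f_0^n\to f_0$ in measure, then $S_t^{\bv_n}f_0^n\to S_t^{\bv}f_0$ in measure for every $t\in[0,1]$.
\end{theorem}
\begin{proof}
The lengths $\ell(\bv_n)$ are bounded, so \eqref{eq:dist} applies uniformly to $f_0^n-\theta_j(f_0)$ and $f_0-\theta_j(f_0)$. It thus suffices to treat a fixed bounded initial value, and by scaling we assume $f_0^n=f_0$ and $|f_0|\le1/2$. Put $f^n_t=S_t^{\bv_n}f_0$ and $f_t=S_t^{\bv}f_0$. We show that every subsequence has a further subsequence along which $f_t^n\to f_t$ in $\Le^2(\Omega)$ for all $t$.

\emph{Step 1: weak limits.} By \eqref{eq:weak} and \eqref{eq:square}, the functions $t\mapsto\int f^n_t\varphi$ and $t\mapsto\int(f^n_t)^2$ are H\"older continuous of order $1/2$, uniformly in $n$. Along a subsequence, $f_t^n$ converges weakly$^\star$ to some $h_t$ for every $t$, and
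\[
m_n(t)\triangleq\int_\Omega(f^n_t-f_t)^2dx\longrightarrow m(t)\qquad\text{for every } t .
\]
For $G\subset[0,1]\times\Omega$ with sections $G_t$, we have
\[
\iint_G|\dv\bv_n|\le\|\bv_n\|_{\LV}\Big(\int_0^1\Phi(|G_t|)^2dt\Big)^{1/2}.
\]
Since $\Phi$ is bounded and $\Phi(0+)=0$, the divergences are equi-integrable. By the Dunford--Pettis theorem, we may assume that $f^n\dv\bv_n\rightharpoonup Q$ in $\Le^1([0,1]\times\Omega)$. We may also assume that $\|\bv_n(\cdot)\|_\V\rightharpoonup a$ in $\Le^2(0,1)$.

\emph{Step 2: the equation for $h$.} Fix $\varphi$. The unit ball of $\V$ is relatively compact in $\Le^1$, so the uniformly bounded functions
\[
\varepsilon_n(s)\triangleq\sup_{\|\bz\|_\V\le1}\Big|\int_\Omega(f^n_s-h_s)\,\bz\cdot\nabla\varphi\,dx\Big|
\]
tend to zero for every $s$, and hence in $\Le^2(0,1)$. Together with $\bv_n\rightharpoonup\bv$, this yields $\int_0^t\!\int f^n\bv_n\cdot\nabla\varphi\to\int_0^t\!\int h\,\bv\cdot\nabla\varphi$. Therefore $h$ is a solution with velocity $\bv$, initial value $f_0$ and source $c=Q-h\dv\bv$.

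\emph{Step 3: the defect vanishes.} Apply \eqref{eq:square} to $h$, $f$ and $h-f$. Since $2hf=h^2+f^2-(h-f)^2$, we find
\[
\int_\Omega h_tf_t\,dx-\int_\Omega f_0^2\,dx=\int_0^t\!\!\int_\Omega(hf\dv\bv+cf)\,dx\,ds=\int_0^t\!\!\int_\Omega Qf\,dx\,ds .
\]
Consequently, for every $t$,
\begin{align*}
\int_\Omega f^n_tf_t\,dx&=\int_\Omega f_0^2\,dx+\int_0^t\!\!\int_\Omega f^nf\dv\bv_n\,dx\,ds+o(1),\\
\int_\Omega f_t^2\,dx&=\int_\Omega f_0^2\,dx+\int_0^t\!\!\int_\Omega f^2\dv\bv_n\,dx\,ds+o(1),
\end{align*}
where the second line uses \eqref{eq:square} and $\bv_n\rightharpoonup\bv$. We combine these identities with \eqref{eq:square} for $f^n$ and use \eqref{eq:bath}:
\[
m_n(t)=\int_0^t\!\!\int_\Omega(f^n-f)^2\dv\bv_n\,dx\,ds+o(1)\le\int_0^t\|\bv_n\|_\V\,\Phi(m_n)\,ds+o(1).
\]
As $\Phi(m_n)\to\Phi(m)$ in $\Le^2(0,1)$, it follows that $m(t)\le\int_0^ta\,\Phi(m)\,ds$. Lemma~\ref{lem:Phi} gives $m\equiv0$.
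\end{proof}

\section{Existence of a minimizer}\label{sec4}

The total variation controls the perimeter of a set before it is transported, whereas the forward operators depend on its volume afterwards. The next definition compares the two.

\begin{definition}[Critical length and energy]\label{def:crit}
Assume \eqref{eq:O}. The critical length $\lambda_p$ is the supremum of all $L\ge0$ for which there is $C_L<\infty$ such that
\begin{equation}\label{eq:isop}
|A_1^{\bv}|^{1/p}\le C_LP(A)\qquad\text{whenever } |A|\le|\Omega|/2 \text{ and } \ell(\bv)\le L .
\end{equation}
If there is no such $L$, then $\lambda_p\triangleq0$. The critical energy is $E_p\triangleq\mu_2\lambda_p^2/\sigma$.
\end{definition}

We pass from sets to functions by the classical coarea argument \cite{Ma}.

\begin{lemma}\label{lem:sob}
Assume \eqref{eq:O}, and let $\ell(\bv)\le L<\lambda_p$. If $u\in BV(\Omega)$ has median zero, then $\|S_t^{\bv}u\|_{\Le^p}\le C_L|Du|(\Omega)$ for all $t\in[0,1]$.
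\end{lemma}
\begin{proof}
Setting $\bv=0$ after time $t$ shows that \eqref{eq:isop} also holds for $A_t^{\bv}$. By Theorem~\ref{th:wp}(ii),
\[
|S_t^{\bv}u|=\int_0^\infty\big(\one_{\{u>\tau\}_t^{\bv}}+\one_{\{-u>\tau\}_t^{\bv}}\big)\,d\tau .
\]
Minkowski's inequality, \eqref{eq:isop} and the coarea formula give the claim.
\end{proof}

\subsection{Below the critical energy}

\begin{theorem}[Existence]\label{th:exist}
Assume \eqref{eq:O}, let $1<p<\infty$, and let the operators $\T_i:\Le^p(\Omega)\to\Y$ be bounded. If $\inf\J<E_p$, then problem \eqref{eq:P} has a solution $(f_0,\bv)\in(BV(\Omega)\cap\Le^\infty(\Omega))\times\LV$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sob}, the formula for $\J$ with $f_{t_i}=S^{\bv}_{t_i}f_0$ makes sense on
\[
\mathscr A\triangleq\{(f_0,\bv)\in BV(\Omega)\times\LV:\ \ell(\bv)<\lambda_p\},
\]
where the template may be unbounded. By Lemma~\ref{lem:time}, every competitor in \eqref{eq:P} with $\J<E_p$ lies in $\mathscr A$. It therefore suffices to find a minimizer over $\mathscr A$ and to prove that its template is bounded.

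\emph{Step 1: a minimizer over $\mathscr A$.} Take a minimizing sequence with $\J(f_0^n,\bv_n)\le E'<E_p$. Then $\{\bv_n\}$ is bounded in $\LV$, and $\ell(\bv_n)\le L\triangleq(\sigma E'/\mu_2)^{1/2}<\lambda_p$. Write $f_0^n=c_n+u_n$, where $c_n$ is a median. By Theorem~\ref{th:BV} and Lemma~\ref{lem:sob}, $\{u_n\}$ is bounded in $BV(\Omega)$ and $\{S_{t_i}^{\bv_n}u_n\}$ is bounded in $\Le^p(\Omega)$. The data term then bounds $c_n\T_i1$ for every $i$. If some $\T_i1\ne0$, the sequence $\{c_n\}$ is bounded. Otherwise $\J$ does not depend on $c_n$, and we replace $c_n$ by zero.

Along a subsequence, $f_0^n\to f_0\in BV(\Omega)$ in $\Le^1(\Omega)$ and $\bv_n\rightharpoonup\bv$ in $\LV$, with $\ell(\bv)\le L$. By Theorem~\ref{th:stab}, $S_{t_i}^{\bv_n}f_0^n\to S_{t_i}^{\bv}f_0$ in measure. This sequence is bounded in $\Le^p(\Omega)$ with $p>1$, so it also converges weakly there. Every term of $\J$ is lower semicontinuous for these convergences. Hence $(f_0,\bv)$ minimizes $\J$ over $\mathscr A$.

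\emph{Step 2: boundedness.} We adapt the argument of \cite{BIM}. For $k$ larger than a median of $f_0$, the function $h_k=(f_0-k)^+$ has median zero. Put $\delta_k=|Dh_k|(\Omega)$. The coarea formula gives $\delta_k\to0$ and $|D(f_0-h_k)|(\Omega)=|Df_0|(\Omega)-\delta_k$. By \eqref{eq:dist}, $S^{\bv}_{t_i}h_k$ vanishes outside a set $F_{ik}$ with $|F_{ik}|\to0$. Let
\[
\zeta_i=\T_i^*(\T_iS_{t_i}^{\bv}f_0-g_i)\in\Le^{p'}(\Omega),\qquad p'=p/(p-1)<\infty .
\]
Expanding the inequality $\J(f_0,\bv)\le\J(f_0-h_k,\bv)$ and using Lemma~\ref{lem:sob}, we obtain
\[
\mu_1\delta_k\le\frac1T\sum_{i=1}^T\Big(2C_L\|\zeta_i\|_{\Le^{p'}(F_{ik})}\,\delta_k+C_L^2\|\T_i\|^2\delta_k^2\Big)=o(1)\,\delta_k .
\]
Thus $\delta_k=0$ for large $k$. Then $h_k=0$, that is, $f_0\le k$. The lower bound is obtained in the same way.
\end{proof}

\subsection{At the critical energy}

\begin{definition}\label{def:conc}
A \emph{concentrating sequence of length $L$} consists of sets $A_k,B_k\subset\Omega$ and fields $\bv_k\in\LV$ such that some solution with velocity $\bv_k$ equals $\one_{A_k}$ at $t=0$ and $\one_{B_k}$ at $t=1$, and
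\[
\limsup_{k\to\infty}\ell(\bv_k)\le L,\qquad 0<|B_k|\to0,\qquad P(A_k)\,|B_k|^{-1/p}\to0 .
\]
\end{definition}

From such a sequence we build an operator for which all data can be approximately fitted at the same cost. We then choose data that cheaper motions approximate too slowly, in the manner of Bernstein's lethargy theorem.

\begin{lemma}\label{lem:non}
Suppose that there is a concentrating sequence of length $L<\infty$. Suppose also that either $L=0$, or \eqref{eq:O} holds and $L\le\lambda_p$. Then there are compact operators $\T_i:\Le^p(\Omega)\to\Y$ with $\T_T1\ne0$ and data $g_i$ for which $\inf\J=\mu_2L^2/\sigma$, and the infimum is not attained.
\end{lemma}
\begin{proof}
Put $E=\mu_2L^2/\sigma$. We take $\T_i=0$ and $g_i=0$ for $i<T$, and construct $\T=\T_T$ and $g=g_T$.

\emph{Step 1: the operator.} After passing to a subsequence,
\[
P(A_k)\le8^{-k}|B_k|^{1/p},\qquad|B_{k+1}|\le3^{-k}|B_k|\qquad(k\ge1).
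\]
The sets $B_k'=B_k\setminus\bigcup_{j>k}B_j$ are disjoint, and $|B_k'|\ge|B_k|/2$. Let $H_k=4^k|B_k|^{-1/p}$. Choose a dense sequence $\{y_k\}$ in $\Y$ with $\|y_k\|\le k$, and define
\[
\T f\triangleq\sum_{k\ge1}\frac{y_k}{H_k|B_k'|}\int_{B_k'}f\,dx .
\]
The $k$th term has operator norm at most $2k4^{-k}$, so $\T$ is compact. Changing $y_1$ if necessary, we ensure that $\T1\neq0$. Since $B_k$ contains $B_k'$ and does not meet $B_j'$ for $j<k$,
\[
\|\T(H_k\one_{B_k})-y_k\|\le\sum_{j>k}\frac{jH_k}{H_j}\le3^{-k/p}\sum_{j>k}j4^{k-j}\longrightarrow0 .
\]
The template $H_k\one_{A_k}$ has total variation at most $2^{-k}$. By Lemma~\ref{lem:time}, it can be transported to $H_k\one_{B_k}$ with $\E\le E+o(1)$. Every $g\in\Y$ is the limit of a subsequence of $\{y_k\}$. Hence $\inf\J\le E$ for every $g$.

\emph{Step 2: the data.} If $L>0$, let $\mathcal K_j$, for $j\ge1$, be the set of all $\T S_1^{\bv}u$ such that $u$ has median zero, $\mu_1|Du|(\Omega)\le E$ and $\E(\bv)\le(1-2^{-j})E$. These velocities satisfy $\ell(\bv)\le(1-2^{-j})^{1/2}L<\lambda_p$. By Lemma~\ref{lem:sob} and the compactness of $\T$, the set $\mathcal K_j$ is relatively compact. If $L=0$, let $\mathcal K_j=\emptyset$.

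Choose inductively unit vectors $e_j$ orthogonal to $\T1$, to $e_1,\dots,e_{j-1}$, and to a finite $2^{-j}$-net of $\mathcal K_j$. Then $|\langle y,e_j\rangle|\le2^{-j}$ for $y\in\mathcal K_j$. Set
\[
g\triangleq\sum_{j\ge1}\Big(2^{-j}+\sqrt{2^{2-j}\,T E}\Big)e_j .
\]

\emph{Step 3: every competitor has $\J>E$.} Suppose that $\J\le E$. If $\E(\bv)=E$, then $f_0$ is constant and $\T f_1=g$. Moreover $f_1=f_0$, by uniqueness if $L>0$ and because $\bv=0$ if $L=0$. This is impossible, since $\langle g,e_1\rangle>0=\langle\T1,e_1\rangle$.

Hence $(1-2^{1-j})E\le\E(\bv)<(1-2^{-j})E$ for some $j\ge1$, and $E>0$. Subtracting a median of $f_0$, we see that $\T f_1\in\R\,\T1+\mathcal K_j$. Therefore
\[
\J\ge\frac1T\langle g-\T f_1,e_j\rangle^2+\E(\bv)\ge2^{2-j}E+(1-2^{1-j})E>E,
\]
which is a contradiction.
\end{proof}

\begin{theorem}[Sharpness]\label{th:nonexist}
Assume \eqref{eq:O} and $E_p<\infty$. Then there are compact operators $\T_i:\Le^p(\Omega)\to\Y$ with $\T_T1\ne0$ and data $g_i$ such that $\inf\J=E_p$ and \eqref{eq:P} has no solution.
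\end{theorem}
\begin{proof}
Inequality \eqref{eq:isop} fails for $L=\lambda_p+1/k$ with the constant $k$. Thus there are $A_k$ and $\bv_k$ with $|A_k|\le|\Omega|/2$ and $\ell(\bv_k)\le\lambda_p+1/k$ such that $B_k=(A_k)_1^{\bv_k}$ satisfies $|B_k|^{1/p}>kP(A_k)$. Since $|B_k|\le|\Omega|$, we have $P(A_k)\to0$. Then $|A_k|\to0$ by \eqref{eq:relisop}, and $|B_k|\to0$ by \eqref{eq:dist}. We have found a concentrating sequence of length $\lambda_p$, and Lemma~\ref{lem:non} applies.
\end{proof}

Theorems~\ref{th:exist} and~\ref{th:nonexist} combine into the following criterion.

\begin{corollary}
Assume \eqref{eq:O} and $1<p<\infty$. Problem \eqref{eq:P} is always solvable on $\Le^p$ if and only if, for every $L$, inequality \eqref{eq:isop} holds with some constant $C_L$.
\end{corollary}

\section{Evaluation of the threshold}\label{sec5}

Let $\gamma:(0,\infty)\to[0,\infty)$ be nondecreasing. For $1\le p<p_*$, define
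\begin{equation}\label{eq:Lambda}
\Lambda_p(\gamma)\triangleq\liminf_{a\to\infty}\int_a^{\alpha a}\frac{du}{\gamma(u)},\qquad\alpha\triangleq\frac{p_*}{p}.
\end{equation}
Put $\Lambda_{p_*}(\gamma)\triangleq\infty$ if $\gamma$ is bounded, and $\Lambda_{p_*}(\gamma)\triangleq0$ otherwise. For $p>p_*$, put $\Lambda_p(\gamma)\triangleq0$.

The integral in \eqref{eq:Lambda} lies between $(\alpha-1)a/\gamma(\alpha a)$ and $(\alpha-1)a/\gamma(a)$. Hence, for $p<p_*$,
\begin{equation}\label{eq:littleo}
\Lambda_p(\gamma)=\infty\iff\gamma(u)=o(u)\quad\text{as }u\to\infty .
\end{equation}
Since $1/\gamma$ is nonincreasing, we also have
\begin{equation}\label{eq:concave}
\int_a^{\alpha_2a}\frac{du}{\gamma(u)}\le\frac{\alpha_2-1}{\alpha_1-1}\int_a^{\alpha_1a}\frac{du}{\gamma(u)}\qquad\text{for }1<\alpha_1<\alpha_2 .
\end{equation}

\subsection{General velocity spaces}

\begin{lemma}\label{lem:lower}
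If $\Lambda_p(\kappa)>0$, then \eqref{eq:O} holds and $\lambda_p\ge\Lambda_p(\kappa)$.
\end{lemma}
\begin{proof}
The tails of $\int^\infty du/\kappa$ do not tend to zero, so \eqref{eq:O} holds. Let $\ell(\bv)\le L<\Lambda_p(\kappa)$. In view of \eqref{eq:relisop}, it suffices to prove $|A_1^{\bv}|^{1/p}\le C|A|^{1/p_*}$ with $C$ independent of $A$ and $\bv$.

If $p=p_*$, then \eqref{eq:vol} gives $|A_1^{\bv}|\le e^{L\sup\kappa}|A|$. If $p<p_*$, choose $a_0>0$ such that $\int_a^{\alpha a}du/\kappa>L$ for all $a\ge a_0$. When $|A|=e^{-\alpha a}$ with $a\ge a_0$, the substitution $m=e^{-u}$ in \eqref{eq:vol} gives $|A_1^{\bv}|\le e^{-a}=|A|^{p/p_*}$. For larger sets we use $|A_1^{\bv}|\le|\Omega|$.
\end{proof}

\begin{theorem}\label{th:general}
Let $\V$ be any space as in Section~\ref{sec:V}, and let the $\T_i$ be bounded on $\Le^p(\Omega)$. If $\inf\J<\mu_2\Lambda_p(\kappa)^2/\sigma$, then \eqref{eq:P} has a solution. In particular, \eqref{eq:P} is always solvable on $\Le^p$ in each of the following cases:
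\begin{enumerate}[(a)]
\item $1\le p<p_*$ and $\Phi(m)=o(m\log(1/m))$ as $m\to0$;
\item $1\le p\le p_*$ and $\|\dv\bz\|_{\Le^\infty}\le C\|\bz\|_\V$ for all $\bz\in\V$.
\end{enumerate}
If $p>p_*$, there is no $\V$ for which \eqref{eq:P} is always solvable on $\Le^p$.
\end{theorem}
\begin{proof}
For $p>1$, the first claim follows from Lemma~\ref{lem:lower} and Theorem~\ref{th:exist}. If $p=1$, then \eqref{eq:concave} shows that $\Lambda_q(\kappa)\to\Lambda_1(\kappa)$ as $q\downarrow1$. The operators are also bounded on $\Le^q(\Omega)$, so we may replace $p$ by some $q>1$ close to one. Case (a) follows from \eqref{eq:littleo}, and in case (b) the function $\kappa$ is bounded.

For $p>p_*$, shrinking balls $A_k=B_k$ with $\bv_k=0$ form a concentrating sequence of length zero, and Lemma~\ref{lem:non} applies.
\end{proof}

\begin{remark}
Admissible spaces fall under (b), so Theorem~\ref{th:general} contains the theorem stated in \cite{WC}. The endpoint $p=p_*$ is relevant for sparse-angle CT in the plane. There, the projection along a fixed direction maps $\Le^p$ boundedly into $\Le^2$ only for $p\ge2=p_*$, as thin strips show.
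\end{remark}

\subsection{Isotropic velocity spaces}

We write $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$ and $d\nu(\xi)=(2\pi)^{-N}d\xi$.

\begin{definition}\label{def:iso}
Let $w:[0,\infty)\to(0,\infty)$ be nondecreasing, and suppose that for some $n_0\ge0$ we have $w(\theta\rho)\le\theta^{n_0}w(\rho)$ for all $\theta\ge1$ and $\rho\ge0$. The space $\V$ is \emph{isotropic with weight $w$} if it contains $\Co_c^\infty(\Omega;\R^N)$ and
\begin{align}
\|\bz\|_\V^2&\ge\int w(|\xi|)\,|\widehat{\dv\bz}|^2\,d\nu&&\text{for }\bz\in\V,\label{eq:isoa}\\
\|\bz\|_\V^2&\le\int w(|\xi|)(1+|\xi|^2)\,|\hat\bz|^2\,d\nu&&\text{for }\bz\in\Co_c^\infty(\Omega;\R^N).\label{eq:isob}
\end{align}
In this case we put
\[
K(R)\triangleq\Big(\int_{|\xi|\le R}\frac{d\nu}{w(|\xi|)}\Big)^{1/2},\qquad\kappa_w(u)\triangleq K(e^{u/N}).
\]
\end{definition}

The next two lemmas show that $\kappa_w$ governs the fastest possible growth of a small volume. The first uses a frequency splitting as in \cite{BG}.

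\begin{lemma}\label{lem:split}
If $\V$ is isotropic with weight $w$, then $\Lambda_p(\kappa)\ge\Lambda_p(\kappa_w)$.
\end{lemma}
\begin{proof}
Let $\|\bz\|_\V\le1$, and split $\dv\bz$ at the frequency $R$. By \eqref{eq:isoa}, the low-frequency part is bounded pointwise by $K(R)$, and the high-frequency part has $\Le^2$ norm at most $w(R)^{-1/2}$. Since $w$ is nondecreasing, $w(R)^{-1/2}\le CR^{-N/2}K(R)$. Hence
\[
\Phi(m)\le mK(R)\big(1+C(mR^N)^{-1/2}\big).
\]
Take $m=e^{-u}$ and $R=e^{(1+\varepsilon)u/N}$. For large $u$ we get $\kappa(u)\le(1+\varepsilon)\kappa_w((1+\varepsilon)u)$. This settles the case $p=p_*$. For $p<p_*$, a change of variables gives $\Lambda_p(\kappa)\ge(1+\varepsilon)^{-2}\Lambda_p(\kappa_w)$, and we let $\varepsilon\to0$. The case $p>p_*$ is trivial.
\end{proof}

\begin{lemma}[Inflation of a ball]\label{lem:inflate}
Let $\V$ be isotropic with $K$ unbounded. Let $U\subset\Omega$ be an open ball, and let $B(u)$ be the concentric ball of volume $e^{-u}$. For $0<\varepsilon<1$ there is $a_\varepsilon$ with the following property. If $a_\varepsilon\le a<b$, there is a field $\bv$, piecewise constant in time with values in $\Co_c^\infty(U;\R^N)$, whose flow maps $B(b)$ onto $B(a)$ at time one, and
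\begin{equation}\label{eq:inflate}
\sup_t\|\bv(t)\|_\V\le\frac1{1-\varepsilon}\int_a^b\frac{du}{\kappa_w((1-\varepsilon)u)} .
\end{equation}
\end{lemma}
\begin{proof}
Place the origin at the center of $U$. Let $\eta=\chi*\chi\in\Co_c^\infty(U)$, where $\chi\ge0$ is smooth and radial, has small support, and satisfies $\|\chi\|_{\Le^2}=1$. Then $\hat\eta\ge0$ and $\int\hat\eta\,d\nu=\eta(0)=1$. For $1\le R_0<R$, define
\[
\bz_R(x)\triangleq\int_{R_0<|\xi|<R}\frac{\xi\sin(x\cdot\xi)}{|\xi|^2w(|\xi|)}\,d\nu(\xi),\qquad M_R^2\triangleq K(R)^2-K(R_0)^2 .
\]
The field $\bz_R$ is smooth and radial. From $s\sin s\ge s^2(1-s^2/6)$ and rotational symmetry we get
\begin{equation}\label{eq:radial}
N\,\bz_R(x)\cdot x\ge\big(1-R^2|x|^2/6\big)M_R^2|x|^2 .
\end{equation}

We next estimate the norm of $\eta\bz_R$. Put $W(\xi)^2=(1+|\xi|^2)w(|\xi|)$. On the annulus of integration $|\hat\bz_R|=1/(|\xi|w)$, and elsewhere $\hat\bz_R=0$. Thus $\|W\hat\bz_R\|_{\Le^2(\nu)}^2\le(1+R_0^{-2})M_R^2$. For $|\xi|\ge R_0$, the assumptions on $w$ give
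\[
W(\xi+h)\le(1+|h|/R_0)^{1+n_0/2}\,W(\xi).
\]
By \eqref{eq:isob} and Minkowski's inequality, $\|\eta\bz_R\|_\V\le C(R_0)M_R$, where
\[
C(R_0)\triangleq(1+R_0^{-2})^{1/2}\int\hat\eta(h)\,(1+|h|/R_0)^{1+n_0/2}\,d\nu(h).
\]
Dominated convergence shows that $C(R_0)\to1$ as $R_0\to\infty$. Fix $R_0$ with $C(R_0)\le(1-\varepsilon)^{-1/2}$, and let $Z_R=\eta\bz_R/(C(R_0)M_R)$. Then $\|Z_R\|_\V\le1$, and $M_R/K(R)\to1$ as $R\to\infty$ because $K$ is unbounded.

Divide $[a,b]$ into intervals $[u',u'']$ of length at most one. For such an interval, take $R=e^{(1-\varepsilon)u''/N}$. On $B(u')$ we have $R|x|\le Ce^{-\varepsilon u''/N}$. If $a$ is large, \eqref{eq:radial} therefore yields
\[
N\,Z_R(x)\cdot x\ge(1-\varepsilon)\,\kappa_w((1-\varepsilon)u'')\,|x|^2\qquad\text{for }x\in B(u').
\]
The flow of $Z_R$ maps centered balls to centered balls. The logarithm of the volume grows at the rate $NZ_R(x)\cdot x/|x|^2$, evaluated on the boundary. Hence the flow carries $B(u'')$ onto $B(u')$ in a time of at most
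\[
\frac{u''-u'}{(1-\varepsilon)\kappa_w((1-\varepsilon)u'')}\le\frac1{1-\varepsilon}\int_{u'}^{u''}\frac{du}{\kappa_w((1-\varepsilon)u)} .
\]
We concatenate these flows and rescale time linearly to $[0,1]$.
\end{proof}

We can now determine the threshold. Condition \eqref{eq:O} is not assumed.

\begin{theorem}[Explicit threshold]\label{th:iso}
Let $\V$ be isotropic with weight $w$, let $1\le p<\infty$, and put $E\triangleq\mu_2\Lambda_p(\kappa_w)^2/\sigma$.
\begin{enumerate}[(i)]
\item If the $\T_i$ are bounded on $\Le^p(\Omega)$ and $\inf\J<E$, then \eqref{eq:P} has a solution.
\item If $E<\infty$, there are compact operators $\T_i:\Le^p(\Omega)\to\Y$ with $\T_T1\ne0$ and data $g_i$ such that $\inf\J=E$ and \eqref{eq:P} has no solution.
\end{enumerate}
Consequently, \eqref{eq:P} is always solvable on $\Le^p$ if and only if either $p<p_*$ and $K(R)=o(\log R)$, or $p=p_*$ and $K$ is bounded.
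\end{theorem}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:split} and Theorem~\ref{th:general}. For (ii), let $L=\Lambda_p(\kappa_w)<\infty$. By Lemmas~\ref{lem:split} and~\ref{lem:lower}, either $L=0$, or \eqref{eq:O} holds and $L\le\lambda_p$. By Lemma~\ref{lem:non}, it remains to find a concentrating sequence of length $L$.

For $p>p_*$ this was done in the proof of Theorem~\ref{th:general}. For $p\le p_*$, the finiteness of $L$ implies that $K$ is unbounded. We use the fields of Lemma~\ref{lem:inflate} and note that
\begin{equation}\label{eq:ratio}
P(B(b))\,|B(a)|^{-1/p}=C_N\,e^{a/p-b/p_*}.
\end{equation}

If $p=p_*$, take $\varepsilon=1/2$ and $b=a+\kappa_w(a/2)^{1/2}$. As $a\to\infty$, the ratio \eqref{eq:ratio} tends to zero, and $\ell(\bv)\le2\kappa_w(a/2)^{-1/2}\to0$.

If $p<p_*$, fix $\varepsilon$ and take $b=(1+\varepsilon)\alpha a$. The ratio \eqref{eq:ratio} equals $C_Ne^{-\varepsilon a/p}$. With $a'=(1-\varepsilon)a$, the estimates \eqref{eq:inflate} and \eqref{eq:concave} give
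\[
\ell(\bv)\le\frac{(1+\varepsilon)\alpha-1}{(1-\varepsilon)^2(\alpha-1)}\int_{a'}^{\alpha a'}\frac{du}{\kappa_w(u)} .
\]
The integral tends to $L$ along a sequence $a\to\infty$, and the factor in front tends to one as $\varepsilon\to0$. A diagonal choice gives the required sequence. The final assertion follows from (i), (ii) and \eqref{eq:littleo}.
\end{proof}

\begin{corollary}[Sobolev norms]\label{cor:sob}
Let $s\ge1$, $r\ge0$ and $\delta\ge0$. Let $\V$ be the completion of $\Co_c^\infty(\Omega;\R^N)$ for the norm
\[
\|\bz\|_\V^2=\|\bz\|^2_{H^s(\R^N)}+\delta\|\dv\bz\|^2_{H^r(\R^N)} .
\]
Put $d=s-1$ if $\delta=0$, and $d=\max\{s-1,r\}$ otherwise. Then \eqref{eq:P} is always solvable on $\Le^p$ if and only if either $p<p_*$ and $d\ge N/2$, or $p=p_*$ and $d>N/2$.
\end{corollary}
\begin{proof}
The space is isotropic with $w(\rho)=(1+\rho^2)^{s-1}+\delta(1+\rho^2)^r$. For large $R$, the quantity $K(R)^2$ is comparable to $R^{N-2d}$ if $d<N/2$, to $\log R$ if $d=N/2$, and to $1$ if $d>N/2$.
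\end{proof}

\begin{remark}
An $H^1$ penalty on both the velocity and its divergence was proposed for registration in \cite{MB}. For the joint model with $s=r=1$, $\delta>0$ and $p<p_*$, Corollary~\ref{cor:sob} shows that this choice guarantees a minimizer when $N=2$, but not when $N=3$.
\end{remark}

\begin{remark}[A finite positive threshold]
For $\beta\ge0$, let
\[
w(\rho)=(1+\rho^2)^{N/2}\big(\log(e^{1+\beta}+\rho^2)\big)^{-\beta},
\]
and let $\V$ be the completion of $\Co_c^\infty(\Omega;\R^N)$ for the norm defined by equality in \eqref{eq:isob}. With $c_N=|\mathbb S^{N-1}|/(2\pi)^N$, we have $K(R)^2\sim c_N2^\beta(\log R)^{1+\beta}/(1+\beta)$. For $p<p_*$, the threshold is therefore infinite if $\beta<1$ and zero if $\beta>1$. For $\beta=1$ it equals
\[
\frac{\mu_2N^2}{c_N\,\sigma}\Big(\log\frac{p_*}{p}\Big)^2,
\]
which is $8\pi\mu_2\log^2(2/p)$ in the plane with one observation time.

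For $\beta=1$, condition \eqref{eq:O} still holds. By Theorem~\ref{th:stab} and the direct method, the problem with a \emph{fixed} bounded template then has a minimizer for all data. The joint problem thus needs strictly more from the velocity space than registration does.
\end{remark}

The operators in Lemma~\ref{lem:non} are constructed for the purpose. Our last result shows that for weaker norms, including the case $d<N/2$ of Corollary~\ref{cor:sob}, the failure occurs for all operators with finitely many measurements.

\begin{proposition}\label{pr:finite}
Let $\V$ be isotropic with $\int_1^\infty du/\kappa_w(u)<\infty$, and let $t_1>0$. Let each $\T_i:\Le^p(\Omega)\to\Y$ be bounded and of finite rank, and let $\Pi_i$ be the orthogonal projection onto its range. Then
\[
\inf\J=\frac1T\sum_{i=1}^T\|g_i-\Pi_ig_i\|_\Y^2 .
\]
The infimum is attained if and only if there is $c\in\R$ with $\Pi_ig_i=c\,\T_i1$ for all $i$.
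\end{proposition}
\begin{proof}
The right-hand side is a lower bound for $\J$. A competitor attains it exactly when $\bv=0$, the template is a constant $c$, and $c\,\T_i1=\Pi_ig_i$ for all $i$. It remains to approach this bound.

Write $\T_if=\int_\Omega f\psi_i\,dx$, where $\psi_i$ is integrable with values in the range of $\T_i$. The values of $\psi_i$ on any set of full measure span this range. We can therefore choose distinct Lebesgue points $x_{ij}$ of the $\psi_i$ such that $\{\psi_i(x_{ij})\}_j$ is a basis of the range for each $i$. Fix disjoint balls $U_{ij}\subset\Omega$ centered at these points, and let $B_{ij}(u)$ be the concentric ball of volume $e^{-u}$. For large $a$, the vectors $\T_i\one_{B_{ij}(a)}$ also form a basis. Hence $\Pi_ig_i=\sum_jc_{ij}\T_i\one_{B_{ij}(a)}$ with coefficients depending on $a$.

For $b>a$, take $f_0=\sum_{i,j}c_{ij}\one_{B_{ij}(b)}$, and put $t_0=0$. During $[t_{i-1},t_i]$, inflate each $B_{ij}(b)$ to $B_{ij}(a)$ by Lemma~\ref{lem:inflate} with $\varepsilon=1/2$. At the same time, reverse the inflations of the previous interval. The resulting field satisfies
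\[
\sup_t\|\bv(t)\|_\V\le C\int_a^\infty\frac{du}{\kappa_w(u/2)},
\]
with $C$ independent of $a$ and $b$. As $b\to\infty$, we have $|Df_0|(\Omega)\to0$ and $f_{t_i}\to\sum_jc_{ij}\one_{B_{ij}(a)}$ in $\Le^p(\Omega)$, so that $\T_if_{t_i}\to\Pi_ig_i$. Letting $a\to\infty$ afterwards sends $\E(\bv)$ to zero.
\end{proof}

\section{Conclusion}

Under an Osgood condition on the divergence and for $1<p<\infty$, the solvability of the time-discretized joint model is governed by an isoperimetric inequality for transported sets. Minimizers with bounded template exist below the energy at which this inequality breaks down, and they can fail to exist at that energy. This extends the theorem stated in \cite{WC} to non-Lipschitz velocity spaces and, for bounded divergence, to the endpoint exponent. For isotropic norms the threshold is explicit. For other spaces we have proved only that $\Lambda_p(\kappa)$ is a lower bound for the critical length. The time-continuous model has not been treated here.

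\end{document}
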